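# A UNIFORM RESIDUAL BOUND FOR NONEXPANSIVE COMBINATIONS OF COUNTABLY MANY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The W-mapping combines nonexpansive self-mappings $T_1,\dots,T_n$ of a closed convex set in a Hilbert space into one nonexpansive mapping, using one evaluation of each. If its weights are bounded away from 1, it controls the residual of $T_n$ only up to a factor exponential in $n$. We construct a nonexpansive mapping $V_n$, also using one evaluation of each $T_i$, such that
$$\max_{i\le n}\|x-T_ix\|^2\le \Big(2+\frac4{\sqrt3}\Big)^2\big(\|x-u\|^2-\|V_nx-u\|^2\big)$$
for every $n$ and every common fixed point $u$. In an infinite-dimensional space, no smaller constant is possible for all $n$ among deterministic, translation invariant rules that evaluate each mapping once and preserve nonexpansiveness. With any larger constant, the mappings can also be made to converge pointwise for every countable family with a common fixed point. We apply the construction to the hybrid extragradient method, Halpern's iteration and convex feasibility.

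2020 *Mathematics Subject Classification.* Primary 47H09, 47J25.

*Key words and phrases.* Common fixed points, hybrid method, lower bounds, nonexpansive mappings, variational inequalities, W-mappings.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. We call $T:C\to C$ *nonexpansive* when it is 1-Lipschitz, and we write $F(T)$ for its fixed point set. For $A:C\to H$ we put
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all }v\in C\}.$$

Given nonexpansive mappings $T_1,T_2,\dots$ of $C$ and weights $0<\alpha_i\le d<1$, the *W-mapping* of Takahashi [15] is $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I .$$
It is nonexpansive and evaluates each of $T_1,\dots,T_n$ once. When $F=\bigcap_iF(T_i)$ is nonempty, Shimoji and Takahashi [14] proved that $Ux=\lim_nW_nx$ exists and that $F(U)=F$. Nadezhkina and Takahashi [9] used these facts in the process
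$$\begin{cases}x_1=x\in C\\ y_n=P_C(x_n-\lambda_nAx_n)\\ z_n=W_nP_C(x_n-\lambda_nAy_n)\\ C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\}\\ Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\}\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{1.1}$$
For a monotone Lipschitz mapping $A$ and suitable parameters, it converges strongly to the projection of $x$ onto $F\cap VI(C,A)$, provided this set is nonempty.

To turn such a theorem into an estimate for the individual mappings, one needs a quantitative form of $F(U)=F$. We say that a construction of $W$ from $T_1,\dots,T_n$ has *residual constant* $K$ if
$$\max_{i\le n}\|x-T_ix\|^2\le K\big(\|x-u\|^2-\|Wx-u\|^2\big)\tag{1.2}$$
for all nonexpansive $T_1,\dots,T_n$, all $x\in C$ and all $u\in\bigcap_{i\le n}F(T_i)$.

The W-mapping has a very large constant. Take $C=H$, $T_n=-I$ and $T_i=I$ for $i<n$. Then $W_n=(1-2\alpha_1\cdots\alpha_n)I$, so
$$K\ge(\alpha_1\cdots\alpha_n)^{-1}\ge d^{-n}.$$
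Rates that depend on the weights of W-mappings are studied in [18].

The arithmetic mean and the product of the mappings $(I+T_i)/2$ both satisfy (1.2) with $K=4n$; this follows from the estimates in Cegielski, Reich and Zalas [3, Facts 2.7 and 2.8]. For countable families, Bruck's convex combination [2] gives $T_i$ a weight that must tend to zero. One can obtain $K=4$ by applying $(I+T_i)/2$ for an index with the largest residual; see [3, Remark 3.3] and [4] for this kind of control. The resulting mapping is discontinuous, however, already for the reflections in the two axes of the plane. We know of no earlier nonexpansive construction with one evaluation of each mapping whose constant stays bounded as $n\to\infty$.

In this paper we give such a construction and determine the best constant. Put
$$\kappa=2+\frac4{\sqrt3},\qquad \kappa^2=\frac{28+16\sqrt3}{3}=18.57\ldots$$
Theorem 3.1 gives explicit nonexpansive mappings $V_n$ with residual constant $\kappa^2$ for every $n$. Their computation carries only two vectors and one real number from step to step. Theorem 3.2 adds the convergence property of [14], at the price of an arbitrarily small increase in the constant.

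Theorem 4.1 is the matching lower bound. In infinite dimension, every $K<\kappa^2$ fails for large $n$, for all deterministic, translation invariant, nonexpansive rules with one evaluation of each mapping. These rules may be nonlinear and may choose the order of evaluation adaptively. Finally, we give three applications, including a version of (1.1) with a residual estimate that is uniform over the mappings used so far.

Several ingredients come from elsewhere. Allowing one evaluation of each mapping follows Ryu's frugal splittings [13], and the use of a product space goes back to Pierra [12]. In our construction one point drags another only when their distance exceeds a threshold. This is modelled on the play operator of hysteresis theory [6], with a threshold that grows as in hardening plasticity. The lower bound uses an adversary in the manner of Nemirovsky and Yudin [11].

## 2 Preliminaries

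We write $d(x,D)$ for the distance from $x$ to a set $D$. For $a,b>0$ with $a+b=1$ and $p,q\in H$,
$$a\|p\|^2+b\|q\|^2=\|ap+bq\|^2+ab\|p-q\|^2.\tag{2.1}$$

We use three classical facts.

- The Kirszbraun–Valentine theorem [16]: a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.
- Demiclosedness (see [1]): if $T:C\to C$ is nonexpansive, $x_n\rightharpoonup v$ and $x_n-Tx_n\to0$, then $v\in F(T)$.
- Minty's lemma: if $A:C\to H$ is monotone and continuous, then $v\in C$ belongs to $VI(C,A)$ exactly when $\langle Aw,w-v\rangle\ge0$ for all $w\in C$.

A *one-pass rule of length $N$* on $H$ is a deterministic procedure that receives $x\in H$, evaluates each of $T_1,\dots,T_N:H\to H$ at one point $y_i$, and returns a point $Wx$. The next index, the next evaluation point and the output may be arbitrary functions of $x$ and of the values already obtained. No continuity or linearity of these functions is assumed. We call
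$$g_i=T_iy_i-y_i$$
the *displacements*.

The rule is *translation invariant* if the next index and the vectors $y_i-x$ and $Wx-x$ depend only on the displacements already obtained. This says that the rule does not depend on the choice of origin. The rule is *nonexpansive* if $W$ is nonexpansive whenever $T_1,\dots,T_N$ are nonexpansive and have a common fixed point. W-mappings, means and products are all translation invariant nonexpansive one-pass rules.

## 3 Uniform Residual Theorems

Fix
$$b=\frac{\sqrt3}2,\qquad a=1-b,$$
and let $\beta\in(0,\pi/4)$ be given by $\cos^2\beta=b$. Then $\tan\beta=\sqrt{a/b}$ and $\kappa=2+2/b$. Since $4b^2=3$, we have
$$\kappa\cos2\beta=\kappa(2b-1)=2+\frac1b,\qquad \kappa\sin2\beta=2\kappa\sqrt{ab}=\frac1{\sqrt{ab}}.\tag{3.1}$$
Define the tent function
$$f(\varphi)=\max\{0,\ \beta-|\varphi-\beta|\},\qquad 0\le\varphi\le\pi/2 .$$
It is 1-Lipschitz and satisfies $0\le f(\varphi)\le\min\{\varphi,\beta\}$, $f(\beta)=\beta$ and $f(2\beta)=0$.

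Let $X=C\times C\times[0,\infty)$, with the distance induced by
$$\|(p,q,\rho)\|^2=a\|p\|^2+b\|q\|^2+\rho^2 .$$
For $(p,q,\rho)\in X$ put $m=ap+bq$ and write
$$\sqrt{ab}\,\|p-q\|=R\sin\varphi,\qquad \rho=R\cos\varphi,\qquad R\ge0,\quad 0\le\varphi\le\pi/2,$$
with $\varphi=0$ if $R=0$. Let $\theta=\sin f(\varphi)/\sin\varphi\in[0,1]$, with $\theta=1$ if $\varphi=0$. We define the *fold*
$$\Phi(p,q,\rho)=\big(m+\theta(p-m),\ m+\theta(q-m),\ R\cos f(\varphi)\big).$$
The two new points lie on the segment $[p,q]$, so $\Phi$ maps $X$ into $X$. It preserves $m$ and fixes every point $(u,u,0)$.

**Lemma 3.1.** *The fold is nonexpansive on $X$. Moreover, if $\Phi(p,q,\rho)=(p',q',\rho')$, then*

*(i) $\|p'-q'\|\le\rho'/b$;*

*(ii) $\|q'-q\|\le\rho'-\rho$;*

*(iii) $(2+1/b)\rho+\|p-q\|\le\kappa\rho'$.*

*Proof.* Put $w=\sqrt{ab}(p-q)$. By (2.1), the linear change of variables $(p,q,\rho)\mapsto(m,w,\rho)$ is an isometry into $H\times H\times\mathbb R$ with its usual norm. In these variables $\Phi$ keeps $m$ and sends
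$$(w,\rho)=R(e\sin\varphi,\cos\varphi)\quad\text{to}\quad R(e\sin f(\varphi),\cos f(\varphi)),$$
where $e$ is a unit vector. This mapping preserves norms, so it suffices to show that it does not decrease inner products.

Take two points with parameters $R_1,e_1,\varphi_1$ and $R_2,e_2,\varphi_2$, and put $c=\langle e_1,e_2\rangle$. Their inner product is
$$R_1R_2\Big(\frac{1+c}2\cos(\varphi_1-\varphi_2)+\frac{1-c}2\cos(\varphi_1+\varphi_2)\Big).$$
We have $|f(\varphi_1)-f(\varphi_2)|\le|\varphi_1-\varphi_2|$ and $0\le f(\varphi_1)+f(\varphi_2)\le\varphi_1+\varphi_2\le\pi$. So neither cosine decreases, and $\Phi$ is nonexpansive.

For (i), we have $\sqrt{ab}\|p'-q'\|=\rho'\tan f(\varphi)\le\rho'\sqrt{a/b}$.

For (ii), note that
$$\|q'-q\|=(1-\theta)a\|p-q\|=R\tan\beta\,(\sin\varphi-\sin f(\varphi)).$$
Therefore
$$\rho'-\rho-\|q'-q\|=\frac R{\cos\beta}\big(\cos(f(\varphi)-\beta)-\cos(\varphi-\beta)\big).$$
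This is nonnegative because $|f(\varphi)-\beta|\le|\varphi-\beta|\le\pi/2$.

By (3.1), the left side of (iii) equals $\kappa R\cos(\varphi-2\beta)$. Since $f(\varphi)\le|\varphi-2\beta|\le\pi/2$, it is at most $\kappa R\cos f(\varphi)=\kappa\rho'$. □

We can now state the main construction.

**Theorem 3.1.** *Suppose that $T_1,T_2,\dots$ are nonexpansive self-mappings of a nonempty closed convex set $C$ in a real Hilbert space. For $x\in C$ define*
$$\begin{cases}(p_0,q_0,\rho_0)=(x,x,0)\\ (p_i,q_i,\rho_i)=\Phi(T_ip_{i-1},\,q_{i-1},\,\rho_{i-1})\\ V_nx=ap_n+bq_n,\end{cases}$$
*and write $\rho_n(x)$ for $\rho_n$. Then $V_n:C\to C$ is nonexpansive and*
$$\max_{i\le n}\|x-T_ix\|\le\kappa\,\rho_n(x).\tag{3.2}$$
*For every $u\in\bigcap_{i\le n}F(T_i)$,*
$$\|V_nx-u\|^2+\rho_n(x)^2\le\|x-u\|^2.\tag{3.3}$$
*In particular, $V_n$ has residual constant $\kappa^2$ for every $n$.*

*Proof.* The embedding $x\mapsto(x,x,0)$ is an isometry, and each step of the recursion is nonexpansive on $X$ by Lemma 3.1. Using (2.1), we get
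$$\|V_nx-V_nx'\|^2+|\rho_n(x)-\rho_n(x')|^2\le\|x-x'\|^2$$
for all $x,x'\in C$. So $V_n$ is nonexpansive. The first $n$ steps fix $(u,u,0)$, and taking $x'=u$ gives (3.3).

By Lemma 3.1 (i) and (ii), the sequence $\{\rho_i\}$ is nondecreasing and
$$\|p_i-q_i\|\le\rho_i/b,\qquad\|x-q_i\|\le\rho_i\tag{3.4}$$
for all $i\ge0$. From the nonexpansiveness of $T_i$, (3.4) and Lemma 3.1 (iii), we have
$$\begin{aligned}\|x-T_ix\|&\le\|x-T_ip_{i-1}\|+\|p_{i-1}-x\|\\ &\le2\|x-q_{i-1}\|+\|p_{i-1}-q_{i-1}\|+\|T_ip_{i-1}-q_{i-1}\|\\ &\le(2+1/b)\rho_{i-1}+\|T_ip_{i-1}-q_{i-1}\|\\ &\le\kappa\rho_i .\end{aligned}\tag{3.5}$$
This proves (3.2). □

The fold commutes with a common translation of $p$ and $q$. Hence, for $C=H$, the construction of $V_n$ is a translation invariant nonexpansive one-pass rule.

Theorem 3.1 does not assert that $V_nx$ converges. We obtain convergence by attaching auxiliary points of small total mass to $p$. They need no further evaluations of the $T_i$, although $n$ of them are stored by step $n$.

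**Theorem 3.2.** *Let $K>\kappa^2$. There is a construction that assigns to nonexpansive mappings $T_1,T_2,\dots:C\to C$ nonexpansive mappings $\widetilde V_n:C\to C$ with residual constant $K$, where $\widetilde V_n$ evaluates each of $T_1,\dots,T_n$ once, and that has the following property. If $F=\bigcap_{i=1}^\infty F(T_i)\neq\emptyset$, then $Vx=\lim_n\widetilde V_nx$ exists in norm for every $x\in C$. The mapping $V$ is nonexpansive, $F(V)=F$, and*
$$\sup_{i\ge1}\|x-T_ix\|^2\le K\big(\|x-u\|^2-\|Vx-u\|^2\big)\tag{3.6}$$
*for all $x\in C$ and $u\in F$.*

*Proof.* Choose $\delta>0$ with $(1+\delta)(\kappa^2+\delta/a^2)\le K$, and put $w_k=2^{-k}\delta$. We use states $(p,q,\rho,s^1,s^2,\dots)$ with $s^k\in C$ and squared norm
$$a\|p\|^2+b\|q\|^2+\rho^2+\sum_kw_k\|s^k\|^2.$$
Start from $(x,x,0,x,x,\dots)$. Step $i$ consists of three operations.

1. Replace $p$ by $T_ip$.
2. For $k=1,\dots,i$ in turn, project the state onto the closed convex set $\{\|p-s^k\|\le1/k\}$ in the weighted product space.
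3. Apply $\Phi$ to $(p,q,\rho)$.

We mark the state after step $i$ with the subscript $i$ and put
$$\widetilde V_nx=\frac1{1+\delta}\Big(ap_n+bq_n+\sum_kw_ks_n^k\Big).$$

We first describe the projections. Put $\mu_k=aw_k/(a+w_k)$. Let $r$ be the value of $\|p-s^k\|$ just before the $k$th projection of step $i$, and put $\lambda_{ik}=\mu_k\max\{r-1/k,0\}$. By (2.1), the projection preserves $ap+w_ks^k$ and moves $p$ and $s^k$ towards each other by $\lambda_{ik}/a$ and $\lambda_{ik}/w_k$, respectively. In particular, all points stay in $C$. If $r>1/k$, the squared distance to any state $(u,u,0,u,u,\dots)$ decreases by
$$\mu_k\Big(r^2-\frac1{k^2}\Big)=\frac{\lambda_{ik}^2}{\mu_k}+\frac{2\lambda_{ik}}k\ge\frac{\lambda_{ik}^2}{w_k}+\frac{2\lambda_{ik}}k .$$

All three operations are nonexpansive. The initial embedding multiplies distances by $\sqrt{1+\delta}$, and the final averaging is $1/\sqrt{1+\delta}$-Lipschitz. So $\widetilde V_n$ is nonexpansive. For $u\in\bigcap_{i\le n}F(T_i)$ we also obtain
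$$\rho_n^2+\sum_{i\le n}\sum_{k\le i}\Big(\frac{\lambda_{ik}^2}{w_k}+\frac{2\lambda_{ik}}k\Big)\le(1+\delta)\big(\|x-u\|^2-\|\widetilde V_nx-u\|^2\big).\tag{3.7}$$

The projections of step $i$ move $p$ along a path of length $\ell_i=\sum_{k\le i}\lambda_{ik}/a$. By the Cauchy–Schwarz inequality,
$$\frac{a^2}{\delta}\,\ell_i^2\le\sum_{k\le i}\frac{\lambda_{ik}^2}{w_k}.\tag{3.8}$$
Only the fold changes $q$ and $\rho$, and it is applied last, so (3.4) still holds. The first argument of the fold is within $\ell_i$ of $T_ip_{i-1}$. Thus the computation (3.5) gives $\|x-T_ix\|\le\kappa\rho_i+\ell_i$, and for $i\le n$,
$$\|x-T_ix\|^2\le\Big(\kappa^2+\frac\delta{a^2}\Big)\Big(\rho_n^2+\frac{a^2}\delta\ell_i^2\Big).$$
By (3.7) and (3.8), $\widetilde V_n$ has residual constant $K$.

Now let $u\in F$. By (3.7) and (3.8), $\{\rho_i\}$ is bounded, $\ell_i\to0$, and $\sum_{i\ge k}\lambda_{ik}<\infty$ for each $k$. Hence $\{s_i^k\}_i$ converges for each $k$. By Lemma 3.1 (ii), $\{q_i\}$ converges as well. Since the fold preserves $ap+bq$, we have for $i\ge k$
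$$\|p_i-s_i^k\|\le\frac1k+\ell_i+\frac ba\|q_i-q_{i-1}\|.$$
It follows that $\limsup_{i,j\to\infty}\|p_i-p_j\|\le2/k$ for every $k$. So $\{p_i\}$ converges.

Each operation keeps all the points $p,q,s^k$ in the closed ball with centre $u$ and radius $\|x-u\|$. By dominated convergence, $\widetilde V_nx$ converges in norm. Passing to the limit shows that $V$ is nonexpansive and satisfies (3.6). Finally, (3.6) gives $F(V)\subset F$, and with $x=u$ it gives $F\subset F(V)$. □

## 4 Lower Bound Theorem

We show next that $\kappa^2$ cannot be lowered. In the following three lemmas, $H$ is infinite-dimensional, $C=H$, and we fix a translation invariant nonexpansive one-pass rule of length $N$ with residual constant $K>0$.

For $x\in H$ and $g=(g_1,\dots,g_N)\in H^N$, the *run* $(x,g)$ is the execution in which the evaluation of $T_i$ is answered by $y_i+g_i$. In this run the vectors $y_i-x$ depend only on $g$, and the output has the form $x+\psi(g)$. Fix orthonormal vectors $e_0,e_1,\dots,e_N$ and put
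$$h=e_1+\dots+e_N,\qquad D=\{0\}\cup\{v\in H:\langle v,h\rangle>0\}.$$

The first lemma shows that nonexpansiveness forces the output to be linear in the displacements, however the evaluation points are chosen.

**Lemma 4.1.** *There are real numbers $a_1,\dots,a_N$ such that $\psi(g)=\sum_ia_ig_i$ for all $g\in D^N$.*

*Proof.* Let $g,g'\in D^N$ differ only in the $j$th entry, and put $v=g_j'-g_j\ne0$. Take a unit vector $e$ with $\langle v,e\rangle<0$. Let $y_i$ and $y_i'$ be the evaluation points of the runs $(0,g)$ and $(Le,g')$. Since $y_i'-y_i-Le$ does not depend on $L$, for large $L>0$ we have
$$\|(y_i'+g_i')-(y_i+g_i)\|\le\|y_i'-y_i\|$$
for all $i$. Fix such an $L$. Since $g,g'\in D^N$, for large $M$ the point $u=Mh$ satisfies
$$\|y_i+g_i-u\|\le\|y_i-u\|,\qquad\|y_i'+g_i'-u\|\le\|y_i'-u\|$$
for all $i$. By the Kirszbraun–Valentine theorem, one family of nonexpansive mappings fixing $u$ produces both runs. Therefore $\|Le+\psi(g')-\psi(g)\|\le L$, which gives
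$$\langle\psi(g')-\psi(g),e\rangle\le0 .$$
By continuity in $e$, this also holds for every unit vector orthogonal to $v$. So $\psi(g')-\psi(g)$ is a scalar multiple of $v$.

Fix all entries except the $j$th, and regard $\psi$ as a function $\chi$ on $D$. We have shown that $\chi(v_1)-\chi(v_2)=c(v_1,v_2)(v_1-v_2)$ for distinct $v_1,v_2$, with a scalar $c(v_1,v_2)$. Adding these identities around a nondegenerate triangle shows that its three coefficients agree. Given two pairs $v_1\neq v_2$ and $v_3\neq v_4$, choose $v_0\in D$ outside their linear span. Then
$$c(v_1,v_2)=c(v_1,v_0)=c(v_3,v_0)=c(v_3,v_4).$$
Thus the coefficient is a number $a_j$ that depends at most on the other entries of $g$.

Now change an entry $g_l$, $l\ne j$, by $v'\ne0$, and change $g_j$ by a vector $v$ linearly independent of $v'$, staying in $D$. Compute the total change of $\psi$ in both orders and compare the coefficients of $v$. This shows that $a_j$ does not depend on $g_l$. So each $a_j$ is constant. Finally, (1.2) with all $T_i=I$ and $u=x$ gives $\psi(0)=0$. □

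**Lemma 4.2.** *Suppose that the nonzero entries of $g\in D^N$ are linearly independent. Let $y_i$ be the evaluation points of the run $(0,g)$, and put $p_i=y_i+g_i$. Then for every $j$,*
$$(\|y_j\|+\|p_j\|)^2\le K\Big(\sum_ia_i\big(\|p_i\|^2-\|y_i\|^2\big)-\Big\|\sum_ia_ig_i\Big\|^2\Big).\tag{4.1}$$
*Moreover, $1/K\le a_j\le1-1/K$ for every $j$.*

*Proof.* By linear independence there is $u_0$ with $2\langle g_i,u_0\rangle=\|p_i\|^2-\|y_i\|^2$ for all $i$. Let $e$ be a unit vector orthogonal to all $g_i$, and put $u=u_0+Le$. For every real $L$ we have $\|p_i-u\|=\|y_i-u\|$ for all $i$. By Lemma 4.1, the right side of (4.1) equals $K(\|u\|^2-\|\psi(g)-u\|^2)$.

If $y_j=0$, put $z=p_j$ and $L=0$. Otherwise take any $z$ with $\|z-p_j\|\le\|y_j\|$ and $\langle z,e\rangle\ne0$. Then choose $L$ of the same sign as $\langle z,e\rangle$, with $|L|$ so large that $\|z-u\|\le\|u\|$. In both cases the Kirszbraun–Valentine theorem gives nonexpansive mappings with
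$$T_iy_i=p_i,\quad T_iu=u\quad\text{for all }i,\qquad T_j0=z.$$
By (1.2), $\|z\|^2$ is at most the right side of (4.1). The supremum of $\|z\|$ over the allowed choices is $\|y_j\|+\|p_j\|$. This proves (4.1).

For $g=0$, (4.1) shows that all evaluation points are $0$. Suppose now that only $g_j$ is nonzero. The point $y_j$ is chosen before $g_j$ is revealed, so still $y_j=0$. Then (4.1) gives $1\le Ka_j(1-a_j)$, and the last assertion follows. □

We now reduce (4.1) to a game with real numbers. Fix a set $J$ of $n$ indices, run the rule at $x=0$, and answer with displacement $0$ at every index outside $J$. Relabel the indices of $J$, together with their weights, as $1,\dots,n$ in the order in which the rule calls them.

When the rule presents $y_k$, put $\eta_k=\langle y_k,e_0\rangle$. We choose a real number $\xi_k$ and answer with
$$g_k=(\xi_k-\eta_k)e_0+\varepsilon_ke_k\in D,$$
where $\varepsilon_k>0$ is defined by $2\varepsilon_k\|y_k\|+\varepsilon_k^2=1/(2N)$. Thus $a_k$ and $\eta_k$ are determined by $\xi_1,\dots,\xi_{k-1}$. For $0\le k\le n$ put
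$$m_k=\sum_{j\le k}a_j(\xi_j-\eta_j),\qquad E_k=1+\sum_{j\le k}a_j(\xi_j^2-\eta_j^2)-m_k^2 .$$

**Lemma 4.3.** *For $1\le j\le k\le n$ and every choice of $\xi_1,\dots,\xi_k$,*
$$(|\eta_j|+|\xi_j|)^2\le K\big(E_k-\tfrac12\big).\tag{4.2}$$

*Proof.* After the $k$th answer in $J$, answer all remaining evaluations with displacement $0$. The nonzero displacements are linearly independent, so (4.1) applies. For $i\le k$ we have $0<a_i<1$, $\langle p_i,e_0\rangle=\xi_i$ and
$$\|p_i\|^2-\|y_i\|^2\le\xi_i^2-\eta_i^2+\frac1{2N}.$$
Also $\|\sum_ia_ig_i\|\ge|m_k|$. Substituting these into (4.1) gives (4.2). □

**Theorem 4.1.** *Suppose that the real Hilbert space $H$ is infinite-dimensional and that $0<K<(2+4/\sqrt3)^2$. Then for all sufficiently large $N$, no translation invariant nonexpansive one-pass rule of length $N$ on $H$ has residual constant $K$.*

*Proof.* Assume that such rules with constant $K$ exist for arbitrarily large $N$. We prove that $K\ge\kappa^2$.

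Let $n$ be even and take a rule of length $N\ge n^2$. Its weights lie in $(0,1)$, so there is a set $J$ of $n$ indices whose weights differ by at most $1/n$. We play the game above on $J$. Put $b_k=1-a_k$ and define $q_k$ by
$$m_{k-1}=a_k\eta_k+b_kq_k .$$
Whatever $\xi_k$ is, (2.1) gives
$$m_k=a_k\xi_k+b_kq_k,\qquad E_k=E_{k-1}-a_kb_k(\eta_k-q_k)^2+a_kb_k(\xi_k-q_k)^2 .$$
Applying (4.2) to the possible answer $\xi_k=q_k$, we see that
$$\rho_k=\big(E_{k-1}-a_kb_k(\eta_k-q_k)^2\big)^{1/2}$$
is well defined and positive, and that
$$(|\eta_k|+|q_k|)^2\le K\rho_k^2,\qquad(\eta_{k-1}+\xi_{k-1})^2\le K\rho_k^2,\tag{4.3}$$
where the second inequality is for $k\ge2$.

Put $\tau_k=q_k/\rho_k$ and $\sigma_k=(\eta_k-q_k)/\rho_k$. By (4.3), $|\tau_k|\le\sqrt K$ and $|\sigma_k|\le\sqrt K$. For the answer $\xi_k=q_k+\rho_ks$, (4.2) gives
$$(2\tau_k+\sigma_k+s)^2\le K(1+a_kb_ks^2).$$
This holds for every real $s$. Maximizing the quotient over $s$, we obtain
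$$(2\tau_k+\sigma_k)^2+\frac1{a_kb_k}\le K.\tag{4.4}$$

Next we specify the answers actually given. They make $m_k^2/E_k$ as large as possible. For the answer $\xi_k=q_k+\rho_ks$, this quotient equals
$$G_k(s)=\frac{(\tau_k+a_ks)^2}{1+a_kb_ks^2}=\Theta_k-\frac{a_k}{b_k}\cdot\frac{(1-b_k\tau_ks)^2}{1+a_kb_ks^2},\qquad\Theta_k=\tau_k^2+\frac{a_k}{b_k}\le2K.\tag{4.5}$$
If $\tau_k\ne0$, we take $s=s_k=1/(b_k\tau_k)$, so that $G_k(s_k)=\Theta_k$. If $\tau_k=0$, we take $s_k$ so large that $G_k(s_k)\ge\Theta_k-1/n$.

Put $\Gamma_k=\Theta_k-G_k(\sigma_k)\ge0$. Since $G_k(\sigma_k)=m_{k-1}^2/E_{k-1}$, we have
$$\sum_{k=1}^n\Gamma_k\le1+\sum_{k=1}^n\Big(\frac{m_k^2}{E_k}-\frac{m_{k-1}^2}{E_{k-1}}\Big)\le1+2K .$$
So there is $k=k(n)<n$ with $\Gamma_k+\Gamma_{k+1}\le(2+4K)/n$.

Let $n\to\infty$. Along a subsequence,
$$(a_k,\tau_k,\sigma_k)\to(\bar a,\tau,\sigma),\qquad(a_{k+1},\tau_{k+1},\sigma_{k+1})\to(\bar a,\tau',\sigma').$$
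The weights have the same limit by the choice of $J$, and $0<\bar a<1$ by Lemma 4.2. Put $\bar b=1-\bar a$. From $\Gamma_k,\Gamma_{k+1}\to0$ and (4.5), we get
$$\bar b\tau\sigma=\bar b\tau'\sigma'=1.\tag{4.6}$$
In particular, $\tau_k\ne0$ for large $n$ and $s_k\to\sigma$. For such $n$ we have $G_{k+1}(\sigma_{k+1})=G_k(s_k)=\Theta_k$, and hence $\Theta_{k+1}-\Theta_k=\Gamma_{k+1}\to0$. So $\tau'^2=\tau^2$, and (4.6) gives $\sigma'^2=\sigma^2$. Since
$$\rho_k^2(1+a_kb_ks_k^2)=E_k=\rho_{k+1}^2(1+a_{k+1}b_{k+1}\sigma_{k+1}^2),$$
it follows that $\rho_{k+1}/\rho_k\to1$.

The second inequality of (4.3), at index $k+1$, reads $\rho_k^2(2\tau_k+\sigma_k+s_k)^2\le K\rho_{k+1}^2$. Taking limits in it and in (4.4), we obtain
$$4(\tau+\sigma)^2\le K,\qquad(2\tau+\sigma)^2+\frac1{\bar a}+\frac1{\bar b}\le K.$$
Add these with weights $2/3$ and $1/3$. By the inequality $4\tau^2+3\sigma^2\ge4\sqrt3\,\tau\sigma$, (4.6) and the Cauchy–Schwarz inequality,
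$$\begin{aligned}K&\ge4\tau^2+3\sigma^2+\frac{20}3\tau\sigma+\frac1{3\bar a}+\frac1{3\bar b}\\ &\ge\frac{(2+\sqrt3)^2}{\bar b}+\frac1{3\bar a}\\ &\ge\Big(2+\sqrt3+\frac1{\sqrt3}\Big)^2=\kappa^2 .\end{aligned}$$
This contradicts $K<\kappa^2$. □

The coefficient $\theta$ in the fold depends on the data. Lemma 4.3 also shows that some such dependence is necessary. We say that a one-pass rule has *constant coefficients* if its order of evaluation is fixed and if each evaluation point and the output are fixed affine combinations of $x$ and the values already obtained. Such a rule is translation invariant.

We need one known estimate. Let $\Delta$ be the $N\times N$ matrix with ones on and below the diagonal and zeros elsewhere. If $\Delta=BB'$, where the rows of $B$ have Euclidean norm at most $r$ and the columns of $B'$ have Euclidean norm at most 1, then $r\ge(\log N)/\pi$; see [8] and [5, Section 2.1].

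**Proposition 4.1.** *On an infinite-dimensional real Hilbert space, a nonexpansive one-pass rule of length $N$ with constant coefficients and residual constant $K$ satisfies $K\ge4(\log N)^2/\pi^2$.*

*Proof.* Apply Lemma 4.3 with $J=\{1,\dots,N\}$. Each $\eta_k$ is a linear function of $\xi_1,\dots,\xi_{k-1}$. Hence $v_k=(\eta_k+\xi_k)/2$ defines an invertible linear change of variables, and $E_N-1=v^{\mathsf T}Qv$ for a symmetric matrix $Q$. Scaling $v$ in (4.2) gives $4v_j^2\le Kv^{\mathsf T}Qv$ for all $j$. So $Q$ is positive definite, and the rows of $Q^{-1/2}$ have norm at most $\sqrt K/2$.

Let $v$ be the $k$th column of $\Delta$. Then $\xi_j=\eta_j=0$ for $j<k$, and $\xi_j^2-\eta_j^2=2(\xi_j-\eta_j)$ for $j\ge k$. Therefore $v^{\mathsf T}Qv=2m_N-m_N^2\le1$. The estimate above, applied to $\Delta=Q^{-1/2}(Q^{1/2}\Delta)$, finishes the proof. □

## 5 Applications

We first return to (1.1). The number $\rho_n$ is computed together with $V_n$, so it can be used to shrink the set $C_n$. The proof follows the usual pattern for the hybrid method [9, 10] and uses only the properties (3.2) and (3.3) of $V_n$.

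**Theorem 5.1.** *Suppose that $A:C\to H$ is monotone and $L$-Lipschitz with $L>0$, that $T_1,T_2,\dots:C\to C$ are nonexpansive, and that $\Omega=VI(C,A)\cap\bigcap_iF(T_i)$ is nonempty. Let $0<\inf_n\lambda_n\le\sup_n\lambda_n<1/L$. With $V_n$ and $\rho_n$ from Theorem 3.1, define*
$$\begin{cases}x_1=x\in C\\ y_n=P_C(x_n-\lambda_nAx_n)\\ t_n=P_C(x_n-\lambda_nAy_n)\\ z_n=V_nt_n\\ \gamma_n=\rho_n(t_n)^2+(1-\lambda_nL)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)\\ C_n=\{z\in C:\|z_n-z\|^2+\gamma_n\le\|x_n-z\|^2\}\\ Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\}\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}$$
*Then $x_n$, $y_n$, $t_n$ and $z_n$ tend to $P_\Omega x$ in norm, and $\sum_n\gamma_n\le d(x,\Omega)^2$. In particular,*
$$\sum_{n=1}^\infty\ \max_{i\le n}\|t_n-T_it_n\|^2\le\kappa^2\,d(x,\Omega)^2.\tag{5.1}$$

*Proof.* For $u\in\Omega$, the extragradient estimate [9, (3.1)] states that
$$\|t_n-u\|^2\le\|x_n-u\|^2-\|x_n-y_n\|^2-\|y_n-t_n\|^2+2\lambda_nL\|x_n-y_n\|\,\|y_n-t_n\|.$$
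Together with (3.3), this gives $\Omega\subset C_n$. The sets $C_n$ and $Q_n$ are closed and convex, and $Q_1=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ is well defined, and the characterization of the projection gives $\Omega\subset Q_{n+1}$. So the process is well defined and $\|x_n-x\|\le d(x,\Omega)$ for all $n$.

Since $x_{n+1}\in C_n\cap Q_n$, we have
$$\|z_n-x_{n+1}\|^2+\gamma_n\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2 .$$
Summation gives $\sum_n\gamma_n\le d(x,\Omega)^2$, and (5.1) follows from (3.2). We also see that $y_n-x_n$, $t_n-x_n$ and $z_n-x_n$ tend to zero.

Let $v$ be a weak cluster point of $\{x_n\}$. By (5.1) and demiclosedness, $v\in F(T_i)$ for every $i$. For $w\in C$, monotonicity and the definition of $y_n$ give
$$\langle Aw,w-y_n\rangle\ge\langle Ay_n-Ax_n,w-y_n\rangle+\frac1{\lambda_n}\langle x_n-y_n,w-y_n\rangle .$$
The right side tends to zero, so $\langle Aw,w-v\rangle\ge0$. By Minty's lemma, $v\in\Omega$. Since $\|v-x\|\le d(x,\Omega)$, we have $v=P_\Omega x$. Thus $x_n\rightharpoonup P_\Omega x$, and the bound $\|x_n-x\|\le\|P_\Omega x-x\|$ makes the convergence strong. □

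Because $V_N$ is nonexpansive, theorems about a single nonexpansive mapping apply to it directly. This is what it gains over choosing the largest residual. For example, let $W:C\to C$ be nonexpansive with a fixed point, and let $x_n=\frac1{n+1}x_0+\frac n{n+1}Wx_{n-1}$. Wittmann [17] proved that $x_n\to P_{F(W)}x_0$, and Lieder [7] proved that
$$\|x_n-Wx_n\|\le\frac{2\,d(x_0,F(W))}{n+1}.\tag{5.2}$$

**Theorem 5.2.** *Suppose that $T_1,\dots,T_N:C\to C$ are nonexpansive and $F=\bigcap_{i\le N}F(T_i)\ne\emptyset$. For $x_0\in C$ define*
$$x_n=\frac1{n+1}x_0+\frac n{n+1}V_Nx_{n-1}.$$
*Then $x_n\to P_Fx_0$, each $x_n$ is a nonexpansive function of $x_0$, and for every $n\ge1$,*
$$\max_{i\le N}\|x_n-T_ix_n\|\le\frac{2\kappa\,d(x_0,F)}{\sqrt{n+1}}.$$

*Proof.* By Theorem 3.1, $V_N$ is nonexpansive and $F(V_N)=F$. The first assertion follows from Wittmann's theorem, and the second by induction. Put $u=P_Fx_0$. Then $\|x_n-u\|\le d(x_0,F)$, and (3.3) and (5.2) give
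$$\rho_N(x_n)^2\le2\|x_n-u\|\,\|x_n-V_Nx_n\|\le\frac{4\,d(x_0,F)^2}{n+1}.$$
Now apply (3.2). □

The last application concerns linearly regular feasibility problems. The constant $4N$ for means and products gives the factor $1-1/(N\mu^2)$ in the estimate below. The mapping $V_N$ also uses one projection onto each set, and it removes the dependence on $N$.

**Theorem 5.3.** *Suppose that $D_1,\dots,D_N\subset H$ are closed and convex, that $D=\bigcap_iD_i$ is nonempty, and that for some $\mu\ge1$ we have $d(x,D)\le\mu\max_id(x,D_i)$ for all $x\in H$. Let $V_N$ be constructed on $C=H$ from $T_i=2P_{D_i}-I$. Then $V_N$ is nonexpansive and, for all $x\in H$,*
$$d(V_Nx,D)^2\le\Big(1-\frac{21-12\sqrt3}{\mu^2}\Big)\,d(x,D)^2 .$$

*Proof.* The reflections $T_i$ are nonexpansive and $\|x-T_ix\|=2d(x,D_i)$. By (3.2), $\rho_N(x)\ge2d(x,D)/(\kappa\mu)$. Apply (3.3) with $u=P_Dx$, and note that $4/\kappa^2=21-12\sqrt3$. □
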